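# Sharp Approximation Thresholds for Robust Maximization of Norms with a Convex Maximization Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Mehrotra maximize the minimum of $K$ convex functions over a polytope in $\mathbb R^n$ by geometric branch-and-bound, using an oracle that maximizes one of the functions over any polytope. We determine what such an oracle can achieve when the $K\ge2$ functions are arbitrary norms of affine maps. With an exact oracle, every approximation ratio below $1/(2K-1)$ is attained with a number of calls independent of $n$. For fixed $K$, every larger ratio requires $2^{\Omega(n)}$ calls, even for randomized algorithms. If the oracle can also maximize nonnegative combinations of the functions, the threshold becomes $(1+o(1))/\ln^2K$ as $K\to\infty$, and other monotone convex aggregations do not improve it. For general nonnegative convex functions, any positive ratio requires exponentially many calls, already for $K=2$.

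## 1 Introduction

This paper concerns the problem

$$\mathrm{OPT}=\max_{x\in X}f(x),\qquad f(x)=\min_{k\in[K]}f_k(x),\tag{RM}$$

where $X\subset\mathbb R^n$ is a polytope, $K\ge2$, and the candidate functions $f_k$ are convex. Luo and Mehrotra [13] solve (RM) to any accuracy by a generalized geometric branch-and-bound algorithm (G2B2), which treats convex maximization as a black box. We study two such black boxes.

- The **separate oracle** receives a polytope $P$, an index $k$ and a vector $a$. It returns a maximizer of $f_k(x)-a^\top x$ over $P$. This is the exact version of Assumption 1 in [13].
- The **joint oracle** receives $P$, $a$ and weights $\lambda\in\mathbb R^K_+$. It returns a maximizer of $\sum_k\lambda_kf_k(x)-a^\top x$ over $P$.

Both oracles also report the value and a subgradient of every $f_k$ at the returned point. Taking $P=\{x\}$ gives an ordinary first-order evaluation.

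An algorithm knows $X$ and $K$, and sees the candidate functions only through the oracle. We count only oracle calls, in the worst case. The algorithm has **ratio** $\alpha$ if it returns $x\in X$ with $f(x)\ge\alpha\,\mathrm{OPT}$ with probability at least $1/2$, on every instance and for every valid choice of oracle answers.

### 1.1 Motivation

The convergence theorem of [13] does not bound the number of oracle calls. In the experiments of [13], the separation problems take more than 90% of the running time, and only instances of dimension two or three are solved to optimality. One may hope that a perfect convex maximization solver, combined with better branching, would remove this limitation.

We show that it would not. The question is then what guarantee can be obtained without exponential dependence on $n$. We answer it for the following class.

**Example 1.1.** A *norm instance* of (RM) has candidate functions

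$$f_k(x)=\|A_kx-d_k\|_{(k)},$$

where the matrices $A_k$, the vectors $d_k$ and the norms are arbitrary. Taking $A_k=I$ and a common $\ell_p$-norm gives the space-filling design problem of [13, Example 1].

### 1.2 Contributions

Let $H_K=\sum_{i=1}^K1/i$, and fix $\epsilon\in(0,1/2]$.

1. For norm instances and the separate oracle, ratio $(1-\epsilon)/(2K-1)$ is attained with a number of calls depending only on $K$ and $\epsilon$. Ratio $(1+\epsilon)/(2K-1)$ requires $2^{\Omega(\epsilon^2n/K^4)}/\mathrm{poly}(K)$ calls (Theorems 2.5 and 3.5).
2. For norm instances and the joint oracle, ratio $(1-\epsilon)/(H_K^2+3)$ is attained with a number of calls depending only on $K$ and $\epsilon$. For $K\ge K_0(\epsilon)$, ratio $(1+\epsilon)/\ln^2K$ requires $2^{\Omega(\epsilon^2n/K^4)}/\mathrm{poly}(K)$ calls. This lower bound holds even if the oracle can maximize any nondecreasing convex function of $(f_1,\dots,f_K)$ (Theorems 2.5 and 3.5).
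3. For two norms with values in $[0,1]$ on $X$, additive error below $1/5$ requires $2^{\Omega(n)}$ calls to either oracle (Numerical Instance 1). Hence no modification of G2B2 in this model has a subexponential worst-case bound.
4. For norm instances with $X=-X$ and all $d_k=0$, the threshold for the separate oracle is $1/K$, and $K$ calls attain it (Proposition 3.6).

### 1.3 Organization of this paper

Section 1.4 discusses earlier work. Section 2 presents one branching method that attains the guarantees for both oracles. Section 3 proves the lower bounds and treats the symmetric case. Section 4 states what remains open.

### 1.4 Literature review

#### 1.4.1 Robust optimization with oracles

Problem (RM) is also known as piecewise convex maximization; see [15] for optimality conditions. For the special case of maximin dispersion, convex relaxations are analyzed in [11] and strong NP-completeness is studied in [12]. Exponential lower bounds for general branch-and-bound trees in integer programming are proved in [9]. We know of no earlier lower bound for (RM) with a convex maximization oracle.

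Ben-Tal, Hazan, Koren and Mannor [6] reduce robust convex optimization to calls to a nominal solver. The closest work on the joint oracle is that of Chen, Lucier, Singer and Syrgkanis [7]. They use a weighted-sum oracle to find a *distribution* over solutions that is good in expectation for every objective. Averaging gives a single good solution when convex functions are minimized, but this step fails when they are maximized. Our second result gives the asymptotically exact price of requiring a single solution for norm instances.

#### 1.4.2 Plank problems and covering arguments

One can maximize each $f_k$ once and then look for a point far from the zero sets of the $K$ tangent planes. This is a plank problem. Bang's affine plank conjecture [4] asserts that planks covering a convex body have total relative width at least one. It would give ratio $1/(2K-1)$ with $K$ calls (Remark 2.6).

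Ball [3] proved the conjecture for symmetric bodies, but the general case is open [1, 2]. Bakaev and Yehudayoff [2] prove a bound of order $d^{-1/2}$ in dimension $d$. After projection to $\mathbb R^K$, this gives a ratio of order $K^{-3/2}$. Adaptive branching lets us approach $1/(2K-1)$ without the conjecture.

We use several known ideas. Branching on tangent planes and solving a piecewise-linear model come from [13]. The harmonic sums in Proposition 2.3 follow the analysis of greedy set cover [8]. Hiding one good object among exponentially many nearly independent ones is familiar from lower bounds for set packing [14]. Our version uses Gilbert's greedy code [10] and a classical form of the hybrid argument [5].

## 2 A Geometric Branching Method for Norm Instances

Throughout this section, (RM) is a norm instance. A tangent plane of $f_k$ at $z$ is a function $\ell(x)=f_k(z)+g^\top(x-z)$ with $g\in\partial f_k(z)$. It has the form $\ell(x)=h^\top(A_kx-d_k)$, where $h$ has dual norm at most one. Therefore

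$$|\ell(x)|\le f_k(x)\quad\text{for all }x.\tag{1}$$

The method collects a finite set $\mathcal L_k$ of tangent planes of each $f_k$. It then maximizes over $X$ the model

$$\widehat f(x)=\min_{k\in[K]}\ \max_{\ell\in\mathcal L_k}|\ell(x)|\ \le\ f(x).\tag{2}$$

This is the piecewise-linear problem of [13, Section 2]. It is solved by finitely many linear programs, without oracle calls.

### 2.1 An outline of the method

Fix an integer $m\ge2$. The other parameters depend on the oracle.

| Oracle | Family $\mathcal S$ | $\rho$ | $W$ |
|---|---|---|---|
| separate | singletons of $[K]$ | $1/(2K-1)$ | $2^K$ |
| joint | nonempty subsets of $[K]$ | $1/(H_K^2+3)$ | $K$ |

Given a target $v>0$, divide $\mathbb R$ into $2m+2$ closed intervals. These are the half-lines $(-\infty,-\rho v]$ and $[\rho v,\infty)$, and $2m$ intervals of length $\rho v/m$ between them.

The tree $\mathcal T(v)$ has root $X$ and depth $KW$. At each node $P$ of depth less than $KW$, do the following for every $S\in\mathcal S$.

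1. Call the oracle to find a maximizer $z$ of $\sum_{k\in S}f_k$ over $P$.
2. For each $k\in S$, add the tangent plane $\ell_k$ of $f_k$ at $z$ to $\mathcal L_k$.
3. For each choice of intervals $(I_k)_{k\in S}$, create the child $\{x\in P:\ell_k(x)\in I_k\ \forall k\in S\}$ if it is nonempty.

For each $S$, the children created in Step 3 cover $P$.

### 2.2 Bounds on the piecewise-linear model

Suppose that $0<v\le\mathrm{OPT}$. Scale the functions so that $v=1$, put $\eta=\rho/m$, and fix an optimal solution $x^*$. We will show that $\max_X\widehat f\ge\rho-\eta$ once $\mathcal T(1)$ has been built.

For the analysis we *mark* some nodes. The root is marked. For each marked node of depth less than $KW$ and each $S\in\mathcal S$, we mark one child that was created for $S$ and contains $x^*$. We choose it so that $I_k$ is bounded whenever $|\ell_k(x^*)|\le\rho$.

**Lemma 2.1.** *Either $\widehat f(x^*)\ge\rho$, or there are a marked node $P_0$ of depth at most $(K-1)W$ and a nonempty set $A\subseteq[K]$ with the following properties.*

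*(a) For each $k\notin A$, some $\ell\in\mathcal L_k$ satisfies $|\ell|\ge\rho$ on $P_0$.*

*(b) Let $Q$ be a marked node in the subtree of $P_0$, fewer than $W$ levels below $P_0$. Let $S\in\mathcal S$ with $S\subseteq A$. Let $z$, $(\ell_k)_{k\in S}$ and $Q^+$ be the maximizer, the tangent planes and the marked child for $(Q,S)$. Then*

$$\sum_{k\in S}\ell_k(z)\ge|S|,$$

*and for every $k\in S$,*

$$|\ell_k(x^*)|\le\rho,\qquad|\ell_k(x)-\ell_k(x^*)|\le\eta\quad\forall x\in Q^+.$$

*Proof.* Call $k$ *settled* at a marked node if some tangent plane $\ell$ of $f_k$ used for branching on the path to that node has $|\ell(x^*)|>\rho$. The interval chosen for $\ell$ is then a half-line, so $|\ell|\ge\rho$ on the node. An index stays settled at all marked descendants.

Start at the root. As long as a marked descendant within $W$ levels has more settled indices, move to it. If all indices become settled, then $\widehat f(x^*)\ge\rho$. Otherwise we stop after at most $K-1$ moves, at a node $P_0$. Let $A$ be its set of unsettled indices. Then (a) holds.

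In (b), $x^*\in Q$ gives $\sum_{k\in S}\ell_k(z)=\sum_{k\in S}f_k(z)\ge\sum_{k\in S}f_k(x^*)\ge|S|$. No index of $A$ is settled at $Q^+$, so $|\ell_k(x^*)|\le\rho$. By the marking rule, $\ell_k(Q^+)$ lies in an interval of length $\eta$ that contains $\ell_k(x^*)$. ∎

From now on we may assume the second alternative of the lemma. Given points $x_1,\dots,x_r\in P_0$ and weights $w_i\ge0$ with $\sum_iw_i\le1$, define

$$u_j=x^*+\sum_{i\le j}w_i(x_i-x^*),\qquad0\le j\le r.$$

Each $u_j$ is a convex combination of points of $P_0$. Call $k\in A$ *secured* if there are $j$ and $\ell\in\mathcal L_k$ such that

$$|\ell(u_j)|\ge\rho,\qquad|\ell(x_i)-\ell(x^*)|\le\eta\quad\forall i>j.\tag{3}$$

In that case $|\ell(u_r)|\ge\rho-\eta$. If every index of $A$ is secured, Lemma 2.1(a) therefore gives $\widehat f(u_r)\ge\rho-\eta$.

It remains to choose the points and weights. Branching controls a tangent plane at all later points, but not at earlier ones. For the separate oracle we deal with this by constructing the earlier points twice.

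**Proposition 2.2.** *For the separate oracle, $\max_X\widehat f\ge\rho-\eta$.*

*Proof.* Relabel so that $A=\{1,\dots,r\}$, and take all weights equal to $1/K$. The choice $\rho=1/(2K-1)$ gives

$$\frac{1+\rho}{K}=2\rho.\tag{4}$$

We prove the following claim for $p=0,\dots,r$.

*Claim.* Let $Q$ be a marked node in the subtree of $P_0$, at most $W-(2^p-1)$ levels below $P_0$. Then there are a marked descendant $Q'$ exactly $2^p-1$ levels below $Q$, points $x_1,\dots,x_p\in Q$, and planes $\ell_k\in\mathcal L_k$ such that, for every $k\le p$,

$$|\ell_k(u_k)|\ge\rho,\qquad|\ell_k(x)-\ell_k(x^*)|\le\eta\quad\forall x\in Q'\cup\{x_{k+1},\dots,x_p\}.\tag{5}$$

For $p=0$, take $Q'=Q$. For $p\ge1$, apply the claim for $p-1$ twice.

- The first application, at $Q$, gives a node $Q_1$ and points $x_1,\dots,x_{p-1}\in Q$.
- The second, at $Q_1$, gives a node $Q_2$ and points $x'_1,\dots,x'_{p-1}\in Q_1$.

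Now apply Lemma 2.1(b) at $Q_2$ with $S=\{p\}$. It gives a point $z\in Q_2$, a plane $\ell\in\mathcal L_p$ and a marked child $Q'$, which lies $2^p-1$ levels below $Q$. We have $\ell(z)\ge1$, $\ell(x^*)\ge-\rho$, and $|\ell-\ell(x^*)|\le\eta$ on $Q'$. Set $\ell_p=\ell$.

*Case 1: $\ell(x_i')\ge-\rho$ for all $i<p$.* Keep the points and planes of the second application, and append $z$. Since $z\in Q_2$ and $Q'\subseteq Q_2$, (5) holds for $k<p$. The point $u_p$ puts weight $1/K$ on $z$ and the remaining weight on points where $\ell\ge-\rho$. By (4),

$$\ell(u_p)\ge-\rho+\frac{1+\rho}{K}=\rho.$$

*Case 2: $\ell(x_i')<-\rho$ for some $i<p$.* Keep the points and planes of the first application, and append either $z$ or $x_i'$. Both points lie in $Q_1$, and $Q'\subseteq Q_1$. So (5) holds for $k<p$ with either choice. The two resulting values of $\ell(u_p)$ differ by

$$\frac{\ell(z)-\ell(x_i')}{K}>\frac{1+\rho}{K}=2\rho.$$

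Hence one of the choices gives $|\ell(u_p)|\ge\rho$.

This proves the claim. Taking $p=r$ and $Q=P_0$ secures every index of $A$. ∎

With the joint oracle, one point can secure many indices.

**Proposition 2.3.** *For the joint oracle, $\max_X\widehat f\ge\rho-\eta$.*

*Proof.* Begin with $Q=P_0$ and $R=A$. At step $j=1,2,\dots$, let $r=|R|$ and apply Lemma 2.1(b) at $Q$ with $S=R$. Let $x_j$ be the maximizer, and let $\ell_k$, $k\in R$, be the tangent planes.

If $\ell_k(u_{j-1})<-\rho$ for some $k\in R$, set $w_j=0$ and remove that $k$ from $R$.

Otherwise consider the slopes $\ell_k(x_j)-\ell_k(x^*)$ for $k\in R$, sorted as $\sigma_1\ge\dots\ge\sigma_r$. Their sum is at least $(1-\rho)r$. Since $\sum_{t\le r}1/(tH_r)=1$, some $t\in[r]$ satisfies

$$\sigma_t\ge\frac{(1-\rho)r}{tH_r}.$$

Set

$$w_j=\frac{2\rho}{1-\rho}\cdot\frac{tH_r}{r}.$$

The $t$ indices with the largest slopes satisfy $\ell_k(u_j)\ge-\rho+w_j\sigma_t\ge\rho$. Remove them from $R$.

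In both cases replace $Q$ by $Q^+$, and continue until $R$ is empty. There are at most $K=W$ steps, so Lemma 2.1(b) applies throughout. All points chosen after step $j$ lie in the child $Q^+$ of that step. Thus (3) holds for each index removed at step $j$.

Finally we bound the total weight. The sequence $H_i/i$ is nonincreasing, so $tH_r/r\le\sum_{i=r-t+1}^rH_i/i$. These ranges of $i$ are disjoint for different steps. Therefore

$$\sum_jw_j\le\frac{2\rho}{1-\rho}\sum_{i=1}^K\frac{H_i}{i}=\frac{\rho}{1-\rho}\Big(H_K^2+\sum_{i=1}^K\frac1{i^2}\Big)\le\frac{\rho}{1-\rho}(H_K^2+2)=1.\qquad∎$$

The oracle's optimality entered these proofs only through $\sum_{k\in S}f_k(z)\ge|S|v$. So for an oracle with additive error $\delta$, as in [13], both propositions hold for every target $0<v\le\mathrm{OPT}-\delta$.

### 2.3 The algorithm

A crude estimate of OPT is enough to select the targets. Let $M=\min_k\max_Xf_k$.

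**Lemma 2.4.** $(2K)^{-K}M\le\mathrm{OPT}\le M$.

*Proof.* The upper bound is clear, and we may assume $M>0$. We use the following fact. If $\varphi$ is affine on $[0,1]$, $|\varphi|\ge a>0$ at an endpoint, and $0<\zeta<1$, then

$$\operatorname{length}\{t\in[0,1]:|\varphi(t)|\le\zeta a\}\le\frac{2\zeta}{1+\zeta}.\tag{6}$$

To see this, assume by symmetry that $\varphi(0)\ge a$. If the set is a nonempty interval $[t_1,t_2]$, then $t_1/t_2\ge(\varphi(0)-\zeta a)/(\varphi(0)+\zeta a)\ge(1-\zeta)/(1+\zeta)$. Together with $t_2\le1$, this gives (6).

Let $z_k$ maximize $f_k$ over $X$, with tangent plane $\ell_k$. Put $\beta_1=1$ and $\beta_p=\beta_{p-1}/(2p)$. We find points $y_p\in X$ with $|\ell_k(y_p)|\ge\beta_pM$ for all $k\le p$, starting from $y_1=z_1$.

Each of $\ell_1,\dots,\ell_p$ has absolute value at least $\beta_{p-1}M$ at an endpoint of the segment from $y_{p-1}$ to $z_p$. By (6) with $\zeta=1/(2p)$, each excludes less than a $1/p$ fraction of the segment. So $y_p$ exists. By (1), $f(y_K)\ge\beta_KM\ge(2K)^{-K}M$. ∎

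**Algorithm 1.** *Input:* a norm instance and $\epsilon\in(0,1/2]$.

1. Set $m=\lceil2/\epsilon\rceil$. Maximize each $f_k$ over $X$, store the tangent planes, and compute $M$. If $M=0$, return any point of $X$.
2. For $i=0,1,\dots,\lceil mK\ln(2K)\rceil$, build $\mathcal T(v_i)$ with $v_i=(1-1/m)^iM$.
3. Return a maximizer over $X$ of the model (2), formed from all stored planes.

**Theorem 2.5.** *On norm instances, Algorithm 1 is deterministic and has*

*(a) ratio $(1-\epsilon)/(2K-1)$, with $(K/\epsilon)^{O(K2^K)}$ calls to the separate oracle;*

*(b) ratio $(1-\epsilon)/(H_K^2+3)$, with $(1/\epsilon)^{O(K^3)}$ calls to the joint oracle.*

*The implied constants are absolute.*

*Proof.* If $M=0$, every point is optimal. Otherwise, Lemma 2.4 shows that the first target is at least OPT and the last is at most OPT. So some target satisfies $(1-1/m)\mathrm{OPT}\le v_i\le\mathrm{OPT}$. By (2) and Proposition 2.2 or 2.3, the output $x$ satisfies

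$$f(x)\ge\widehat f(x)\ge(1-1/m)\rho v_i\ge(1-\epsilon)\rho\,\mathrm{OPT}.$$

A node has at most $B$ children, where $B=K(2m+2)$ in (a) and $B=(4m+4)^K$ in (b). Each inner node makes $|\mathcal S|<B$ calls, so one tree makes at most $B^{KW}$ calls. Multiplying by the number of targets and adding the $K$ initial calls gives the stated bounds. ∎

**Remark 2.6.** Let $\ell_k$ be as in Lemma 2.4, and let $\zeta<1/(2K-1)$. By (6), the set $\{x\in X:|\ell_k(x)|\le\zeta M\}$ lies in a plank of relative width less than $1/K$. Bang's conjecture would imply that these $K$ sets do not cover $X$, so Steps 1 and 3 alone would have ratio $1/(2K-1)$. None of our results assumes the conjecture.

## 3 Lower Bounds on the Number of Oracle Calls

We prove the lower bounds for stronger oracles. Write $F=(f_1,\dots,f_K)$. A *general joint query* consists of a nonempty compact set $P\subset\mathbb R^n$ and a continuous function $\Phi(x,t)$ that is convex and coordinatewise nondecreasing in $t\in\mathbb R^K_+$. The answer is a maximizer of $\Phi(x,F(x))$ over $P$, with values and subgradients as before. A *general separate query* is one in which $\Phi$ depends on $t$ through a single coordinate. These include the queries of Section 1.

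### 3.1 Generation of hard instances

**Labels.** The construction starts from a list $Y=(y^1,\dots,y^J)$ of vectors in $\mathbb R_+^K$. We call $Y$

- *admissible for separate queries* if $\max_jy^j_k\ge1$ for every $k$;
- *admissible for joint queries* if $\frac1J\sum_jy^j_k\ge1$ for every $k$.

The second condition implies the first. The *covering cost* of $Y$ is

$$\tau=\min\Big\{\sum_jw_j:\ w\ge0,\ \ \max_jw_jy^j_k\ge1\ \ \forall k\in[K]\Big\}.\tag{7}$$

Admissibility will hide the all-ones vector among the labels, and a large covering cost will make that vector worth finding. Assume $\tau>1$, fix $\theta\in(0,1]$, and set

$$s=\frac{1+\theta}{2\tau},\qquad\gamma=\frac{\theta}{K^2},\qquad q=\Big\lceil\frac{2e}{\gamma}\Big\rceil\le\frac6\gamma,\qquad b=\Big\lfloor\frac{n-1}{q}\Big\rfloor.$$

Assume also that $n>q$, so that $b\ge1$.

**The feasible set.** We use coordinates $x_0$ and $x_{ir}$ for $i\in[b]$, $r\in[q]$. Any remaining coordinates are zero on $X$. Let $X$ be the product of simplices

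$$X=\Big\{x\ge0:\ x_0=1,\ \ \sum_{r}x_{ir}=1\ \ \forall i\in[b]\Big\}.$$

A word $c\in[q]^b$ defines the linear function $g_c(x)=\frac1b\sum_ix_{ic_i}$. It equals one at the vertex of $X$ corresponding to $c$.

Choose a set $\mathcal C\subseteq[q]^b$ greedily, so that distinct words agree in fewer than $a=\lceil\gamma b\rceil$ positions. Each chosen word excludes at most

$$\binom baq^{b-a}\le\Big(\frac{e}{\gamma q}\Big)^aq^b\le2^{-a}q^b$$

words. Since $b\ge n/q-1$, we obtain

$$|\mathcal C|\ge2^{\gamma b}\ge\tfrac12\,2^{\theta^2n/(6K^4)}.\tag{8}$$

Let $C\subseteq\mathcal C$ have at most $K$ words, and let $x\ge0$ have block sums at most one. In block $i$, the sum $\sum_{c\in C}x_{ic_i}$ is at most the largest multiplicity of a letter. This is at most one plus the number of pairs in $C$ that agree at position $i$. Averaging over $i$ gives

$$\sum_{c\in C}g_c(x)\le1+\binom K2\gamma\le1+\theta.\tag{9}$$

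**The candidate functions.** For $t\ge0$, let

$$h_c(x;t)=\max\{s\|x\|_\infty,\ |t\,g_c(x)-sx_0|\}.$$

This is a norm in $x$. As a function of $t$ it is convex and smallest at $t=0$, so it is nondecreasing. Give each word $c\in\mathcal C$ a label $y(c)\in\mathbb R^K_+$, and define the polyhedral norms

$$f_k(x)=\max_{c\in\mathcal C}h_c(x;y_k(c)).\tag{10}$$

On $X$ we have $\|x\|_\infty=x_0=1$ and $g_c\ge0$, so

$$f_k(x)=\max\Big\{s,\ \max_{c\in\mathcal C}y_k(c)g_c(x)-s\Big\}\qquad(x\in X).\tag{11}$$

**Lemma 3.1.** *(a) If every label belongs to $Y$, then $f\equiv s$ on $X$.*

*(b) If some word has the label $\mathbf1=(1,\dots,1)$, then $\mathrm{OPT}\ge1-s$.*

*Proof.* For (b), evaluate (11) at the vertex of that word.

For (a), suppose $f(x)>s$ for some $x\in X$. For each $k$ there is then a word $c^k$ with $y_k(c^k)g_{c^k}(x)>2s$. Let $C=\{c^1,\dots,c^K\}$, write $y(c)=y^{j(c)}$, and put

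$$w_j=\frac1{2s}\sum_{c\in C:\,j(c)=j}g_c(x).$$

Then $\max_jw_jy^j_k>1$ for every $k$, so $\sum_jw_j>\tau$. But (9) gives $\sum_jw_j\le(1+\theta)/(2s)=\tau$, a contradiction. ∎

### 3.2 Information revealed by the oracle

We fix the oracle's choices as follows. It returns the lexicographically first maximizer $\hat x$. For each $k$, the *witness* is the first word $c$, in a fixed order of $\mathcal C$, that attains the maximum in (10) at $\hat x$. The oracle returns a subgradient of $h_c(\cdot\,;y_k(c))$ at $\hat x$, selected by a rule depending only on $(c,y_k(c),\hat x)$. This is a subgradient of $f_k$.

Fix a word $c$ and the labels of all other words. Let $F^j$, $F^0$ and $F^*$ be the instances in which $c$ has label $y^j$, $0$ and $\mathbf1$, respectively.

**Lemma 3.2.** *Consider a query of a type for which $Y$ is admissible. Suppose $c$ is not a witness in the answer for any of $F^1,\dots,F^J$. Then $F^1,\dots,F^J$ and $F^*$ all give the same answer.*

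*Proof.* Fix $j\in[J]$, and let $\hat x$ be the point returned for $F^j$. We have $F^0\le F^j$ everywhere. Since $c$ is not a witness, lowering its label changes neither the values nor the witnesses at $\hat x$. As $\Phi$ is nondecreasing, the maximizers for $F^0$ form a subset of those for $F^j$, and this subset contains $\hat x$. So $F^j$ gives the same answer as $F^0$. In particular, $\hat x$ and the optimal value of the query do not depend on $j$.

Next we show that, for every $x$,

$$\Phi(x,F^0(x))\le\Phi(x,F^*(x))\le\max_{j\in[J]}\Phi(x,F^j(x)).\tag{12}$$

The first inequality is monotonicity. For a separate query on coordinate $k$, the second follows by choosing $j$ with $y^j_k\ge1$. For a joint query, note that $f_k(x)$ is convex and nondecreasing in $y_k(c)$. Admissibility therefore gives $F^*(x)\le\frac1J\sum_jF^j(x)$. The second inequality follows from the monotonicity and convexity of $\Phi(x,\cdot)$.

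By (12), $\hat x$ is a maximizer for $F^*$, and every maximizer for $F^*$ is a maximizer for some $F^j$. So $\hat x$ is also returned for $F^*$.

Finally, for each $k$ choose $j$ with $y^j_k\ge1$. Passing from $F^j$ to $F^*$ does not raise the term of $c$ in $f_k$, and $c$ was not the witness. So the value, the witness and the subgradient of $f_k$ at $\hat x$ are unchanged. ∎

**Proposition 3.3.** *Consider a randomized algorithm that makes at most $T$ queries, all of a type for which $Y$ is admissible. Suppose that*

$$T+1<\frac{2^{\theta^2n/(6K^4)}}{4JK}.\tag{13}$$

*Then there is an instance (10), with one label $\mathbf 1$ and all other labels in $Y$, on which the output has value $s$ with probability greater than $1/2$. This instance has $\mathrm{OPT}\ge1-s$.*

*Proof.* Condition (13) implies $n>6/\gamma^2>q$, so the construction applies. Regard the output $x$ as a final query with $P=\{x\}$. A run then has at most $K(T+1)$ witnesses.

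Fix the random bits of the algorithm. Choose $c\in\mathcal C$ uniformly, and label every other word by an independent uniform entry of $Y$. Let $E_j$ be the event that $c$ is a witness at some time in the run on $F^j$.

If $j$ is also chosen uniformly, then all labels are independent and uniform, and the labeling is independent of $c$. Hence

$$\frac1J\sum_j\Pr(E_j)\le\frac{K(T+1)}{|\mathcal C|}.$$

By (8) and (13), $\Pr(\bigcup_jE_j)\le JK(T+1)/|\mathcal C|<1/2$.

Suppose that no $E_j$ occurs. By Lemma 3.2 and induction on the queries, the runs on $F^1,\dots,F^J$ and $F^*$ coincide, including the final evaluation. By Lemma 3.1(a), the output on $F^*$ has value $s$. Averaging over the random bits and then fixing $F^*$ gives the required instance. Lemma 3.1(b) bounds its optimum. ∎

Under (13), no algorithm can therefore have a ratio greater than

$$\frac{s}{1-s}=\frac{1+\theta}{2\tau-1-\theta}.\tag{14}$$

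### 3.3 The thresholds

For separate queries, the $K$ unit vectors are admissible and have $\tau=K$. For joint queries we combine hard covering problems at many scales. Each range of weights $[p/e,p]$ in the construction forces a cost of about $\ln(Kp)$, and these costs add up.

**Lemma 3.4.** *For all large $K$ there is a list $Y$ of length $J=K^2$, admissible for joint queries, with*

$$\tau\ge\tfrac12\ln^2K-O(\ln K\ln\ln K).$$

*Proof.* Put $L=\ln K$, $I=\lfloor L(L-6\ln L)\rfloor$ and $\mu=\lfloor K/L^2\rfloor$. For $0\le i\le I$, let

$$p_i=\frac{L^5e^{i/L}}K,\qquad t_i=\Big\lfloor\Big(1-\frac2L\Big)\frac{i}{Lp_i}\Big\rfloor.$$

Then $L^5/K\le p_i\le1/L$ and $t_i\le L/p_i\le K$.

For each $i\in[I]$ we first find a family $\mathcal B_i$ of $\mu$ subsets of $[J]$, each of size $\lceil p_iJ\rceil$, such that no set of $t_i$ elements meets them all.

Let $\xi=\lceil p_iJ\rceil/(J-K)$. Since $p_iJ\ge K$, we have $1/\xi\ge(1-2/K)/p_i$. For large $K$ it follows that

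$$\frac{\xi}{1-\xi}\le\frac{p_i}{1-2/K-p_i}\le\frac{p_i}{1-2/L}.$$

A uniform subset of size $\lceil p_iJ\rceil$ misses a fixed set of size $t_i$ with probability

$$\prod_{r=0}^{t_i-1}\Big(1-\frac{\lceil p_iJ\rceil}{J-r}\Big)\ge(1-\xi)^{t_i}\ge\exp\Big(-\frac{t_i\xi}{1-\xi}\Big)\ge e^{-i/L}=\frac{L^5}{Kp_i}.$$

Draw $\mu\ge K/(2L^2)$ such subsets independently. The probability that some set of size $t_i$ meets them all is at most

$$J^{t_i}\exp\Big(-\frac{\mu L^5}{Kp_i}\Big)\le\exp\Big(\frac{2L^2}{p_i}-\frac{L^3}{2p_i}\Big)<1.$$

So $\mathcal B_i$ exists.

The families contain $I\mu\le K$ sets in total. List them as $B_1,\dots,B_K$, with repetitions if needed. Define $y^j_k=J/|B_k|$ if $j\in B_k$, and $y^j_k=0$ otherwise. Every coordinate has mean one, so $Y$ is admissible for joint queries.

Let $w$ be feasible in (7). Each $B_k$ contains some $j$ with $w_j\ge|B_k|/J$. Thus $\{j:w_j\ge p_i\}$ meets every member of $\mathcal B_i$, and so has at least $t_i+1$ elements. Consequently

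$$\begin{aligned}\sum_jw_j&=\int_0^\infty|\{j:w_j\ge p\}|\,dp\ \ge\ \sum_{i=1}^I(p_i-p_{i-1})(t_i+1)\\&\ge(1-e^{-1/L})\Big(1-\frac2L\Big)\sum_{i=1}^I\frac iL\ =\ \frac{L^2}2-O(L\ln L).\qquad∎\end{aligned}$$

**Theorem 3.5.** *Let $\epsilon\in(0,1]$. Consider a randomized algorithm that makes at most $T$ calls on norm instances in $\mathbb R^n$.*

*(a) If $K\ge2$ and the algorithm has ratio $(1+\epsilon)/(2K-1)$ using general separate queries, then*

$$T+1\ge\frac{2^{\epsilon^2n/(24K^4)}}{4K^2}.$$

*(b) There is $K_0(\epsilon)$ such that, if $K\ge K_0(\epsilon)$ and the algorithm has ratio $(1+\epsilon)/\ln^2K$ using general joint queries, then*

$$T+1\ge\frac{2^{\epsilon^2n/(24K^4)}}{4K^3}.$$

*Both bounds hold already when $X$ is a product of simplices and the $f_k$ are polyhedral norms.*

*Proof.* Take $\theta=\epsilon/2$. For (a), let $Y$ consist of the unit vectors, so that $J=\tau=K$. Since $2K-1\ge3$, the quantity (14) is at most

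$$\frac{1+\epsilon/2}{(2K-1)(1-\epsilon/6)}<\frac{1+\epsilon}{2K-1}.$$

For (b), take $Y$ from Lemma 3.4. Then (14) is at most $(1+\epsilon/2+o(1))/\ln^2K$, which is less than $(1+\epsilon)/\ln^2K$ for large $K$. In both cases Proposition 3.3 shows that (13) must fail. ∎

The next instance concerns the additive guarantee of [13].

**Numerical Instance 1.** Let $K=2$ and $Y=\big((\tfrac43,\tfrac23),(\tfrac23,\tfrac43)\big)$. This list is admissible for joint queries. In (7), one label needs weight $3/2$ to cover both coordinates, and weight at least $3/4$ to cover one. Hence $\tau=3/2$.

Take $\theta=1/5$, so that $s=2/5$. By (11), both norms in Proposition 3.3 take values in $[2/5,14/15]$ on $X$, and $\mathrm{OPT}\ge3/5$. Every algorithm that achieves additive error less than $1/5$ with probability at least $1/2$ therefore needs at least

$$2^{n/2400}/16-1$$

calls in the worst case, even with the joint oracle. This includes G2B2 under any rules for node selection, function selection and branching.

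Now subtract $2/5$ from both functions. They remain convex and nonnegative on $X$, the optimum is at least $1/5$, and the output in Proposition 3.3 has value zero. So for general nonnegative convex functions, any positive ratio needs the same number of calls. Some hypothesis such as (1) is thus necessary in Theorem 2.5.

### 3.4 Centrally symmetric instances

We use the following case of Ball's plank theorem [3]. If $X=-X$ is a convex body and $\varphi_1,\dots,\varphi_K$ are linear functions with $\max_X\varphi_k=1$, then some $x\in X$ has $|\varphi_k(x)|\ge1/K$ for all $k$.

**Proposition 3.6.** *Consider norm instances with $X=-X$ and all $d_k=0$. Then $K$ calls to the separate oracle give ratio $1/K$. For $K\ge2$ and $\epsilon\in(0,1]$, an algorithm with ratio $(1+\epsilon)/K$ using general separate queries satisfies the bound of Theorem 3.5(a).*

*Proof.* Run Steps 1 and 3 of Algorithm 1, and assume $M>0$. The tangent plane $\ell_k$ at a maximizer of $f_k$ is linear, and $\max_X\ell_k=\max_Xf_k\ge\mathrm{OPT}$. Ball's theorem, applied in the linear span of $X$, gives $\max_X\widehat f\ge\mathrm{OPT}/K$.

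For the lower bound, let $Y$ consist of the unit vectors, and take $\theta=\epsilon/2$ and $s=(1+\theta)/K$. Define $X$ by $\sum_r|x_{ir}|\le1$ for all $i\in[b]$, with all other coordinates zero. Use

$$h_c(x;t)=\max\{s\|x\|_\infty,\ t|g_c(x)|\}.$$

Suppose all labels lie in $Y$ and $f(x)>s$ for some $x\in X$. Then $K$ distinct words satisfy $g_c(|x|)\ge|g_c(x)|>s$, which contradicts (9). So $f\le s$ on $X$ in this case, whereas a word with label $\mathbf1$ gives $\mathrm{OPT}\ge1$.

The new $h_c$ is again a norm in $x$, and is convex and nondecreasing in $t$. The proofs of Lemma 3.2 and Proposition 3.3 therefore apply. Under (13), they give an instance with $\mathrm{OPT}\ge1$ on which, with probability greater than $1/2$, the output has value at most $s<(1+\epsilon)/K$. ∎

## 4 Concluding Remarks

For norm instances with fixed $K$, the number of calls to the oracle of [13] jumps from constant to exponential in $n$ at the ratio $1/(2K-1)$. An oracle for sums raises the threshold to $(1+o(1))/\ln^2K$, and more elaborate monotone convex aggregations give no further asymptotic gain.

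The lower bounds are black-box statements. Their norms depend on $k$ and have exponentially many linear pieces, so they do not apply to a fixed, known $\ell_p$-norm. The call counts in Theorem 2.5 grow quickly with $K$. We leave open whether the same ratios can be reached with a number of calls polynomial in both $n$ and $K$. For the separate oracle, this would follow from Bang's conjecture.
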